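# Depth-Free Return Improvement for Diffusion-Augmented Markov Decision Processes with Learned Noise Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion-augmented Markov decision processes (DA-MDPs) train a diffusion policy one denoising step at a time and learn its noise schedule along with it. The return-improvement bound of Sanokowski, Patil and Khadiv has a penalty quadratic in the number $K$ of denoising steps. For their Gaussian sampler with bounded controls, that penalty is infinite as soon as a reverse diffusion coefficient changes. We prove a bound for Gaussian reverse kernels in which the drift energy of the sampler replaces $K$. It allows learned forward kernels and unbounded advantages, and it requires no smoothness of the controls, rewards or environment. For the variance-preserving sampler, a control change $\varepsilon$ and a relative schedule change $\eta$ cause a surrogate error of order $(\varepsilon^2+\eta^2)/(1-\gamma)^2$, uniformly in $K$. Matching examples show that both terms of the general bound are optimal up to constants. They also show that no penalty based only on divergences between kernels or augmented trajectories can be uniform in $K$.

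## 1 Introduction

Diffusion policies generate an action through a chain of $K$ denoising steps. Sanokowski et al. (2025) treat these steps as the decisions of a DA-MDP, whose rewards contain the log ratio of the forward and reverse kernels. Their main theorem extends the improvement bound of TRPO (Schulman et al., 2015): the return increases whenever the gain in a local surrogate exceeds a penalty. The theorem allows learned forward kernels, and their algorithms learn the noise schedule.

Schedule updates raise two difficulties for this guarantee. First, its constants are suprema over the latent space, which the authors note may be infinite for Gaussian kernels. Second, multiplying all noise variances by $1+\eta$ in dimension $d$ produces a chain KL of order $Kd\eta^2$. For fixed $\eta$, the two path laws become singular as $K$ grows, even when the executed action barely changes. A sharper KL inequality cannot remove this second difficulty.

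We address both by splitting each denoising step at its midpoint. A variance change affects the future only through the part of the injected noise that can be recovered from that midpoint. Summed over the chain, the recoverable part is bounded by the drift energy of the sampler.

**This paper makes three contributions:**

- We prove a **depth-free improvement bound** for Gaussian reverse kernels and arbitrary forward kernels, with explicit constants and only moment assumptions (Theorem 3.2).
- We deduce a **finite guarantee for the variance-preserving sampler** that covers joint updates of the control and the schedule, uniformly in $K$ (Corollary 3.3).
- We give **matching lower bounds**, which also separate our result from every divergence-based penalty (Proposition 5.1).

## 2 Setup and Background

We recall the DA-MDP surrogate and its known guarantee, and then describe the Gaussian kernels.

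### 2.1 Augmented Return and Local Surrogate

The environment has a standard Borel state space, a transition kernel $p(\cdot\mid s,x)$ and a reward $R(s,x)$, where $x\in\mathbb R^d$. An action transform such as $\tanh$ is absorbed into $p$ and $R$. At state $s$, the policy draws $x^K$ from a fixed prior. It then samples $x^{k-1}\sim q(\cdot\mid\tilde s_k)$ at the augmented states $\tilde s_k=(s,x^k,k)$, for $k=K,\dots,1$, and executes $x^0$.

Index $0$ denotes the rollout policy and index $1$ the candidate. Policy $i$ has reverse kernels $q_i$ and forward kernels $\pi_i$. For a discount $\gamma\in[0,1)$ and temperature $\mathcal T\ge0$, its expected log ratio and its return are

$$
c_i(s,x,k)=\mathbb E_{y\sim q_i}\log\frac{q_i(y\mid s,x,k)}{\pi_i(x\mid s,y,k)},\qquad
\mathcal J_i=\mathbb E_i\sum_{t\ge0}\gamma^t\Big(R(s_t,x_t^0)-\mathcal T\sum_{k=1}^Kc_i(\tilde s_{t,k})\Big).
$$

Let $Q_{\rm roll}$ be the exact soft action value of the rollout policy, which excludes the current log ratio. The decrease in the local actor loss equals

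$$
\Delta\mathcal J^{\rm surr}=\mathbb E_0\sum_{t\ge0}\gamma^t\sum_{k=1}^Kg(\tilde s_{t,k}),\qquad
g=\int(q_1-q_0)\,Q_{\rm roll}\,dy-\mathcal T(c_1-c_0).\tag{1}
$$

We study the surrogate error $\mathcal E:=\mathcal J_1-\mathcal J_0-\Delta\mathcal J^{\rm surr}$.

Let $\epsilon_A$ be the supremum of the absolute soft rollout advantage. Set $D_q=\sup_{\tilde s}D_{\rm KL}(q_1\|q_0)$ and $\epsilon_G=\sup_{\tilde s}|\mathbb E_{q_1}\log(\pi_1/\pi_0)|$. Assume that these are finite, that rewards and rollout values are bounded, and that the log ratios are integrable. Proposition 3.1 of Sanokowski et al. (2025) states that

$$
\mathcal E\ge-\Big(\epsilon_AB_{K,\gamma}+\frac{K\mathcal T}{1-\gamma}\Big)D_q-\mathcal TB_{K,\gamma}\epsilon_G\sqrt{D_q/2},\qquad
B_{K,\gamma}=\frac K{1-\gamma}\Big(K-1+\frac{2\gamma K}{1-\gamma}\Big).\tag{2}
$$

### 2.2 Gaussian Reverse Kernels

We call a DA-MDP *Gaussian* if, after rescaling the latent space, its prior is $\mathcal N(0,I)$ and

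$$
q_i(\cdot\mid s,x,k)=\mathcal N\big(m_i(s,x,k),\,\Sigma_i(s,k)\big).
$$

The means and the positive definite covariances need only be measurable. The forward kernels are arbitrary. Write $\Delta m=m_1-m_0$ and $\Delta\Sigma=\Sigma_1-\Sigma_0$.

The main example is the variance-preserving (VP) sampler. It has a control $u(s,x,k)$ and positive diagonal matrices $\delta_0,\dots,\delta_K$:

$$
q(\cdot\mid s,x,k)=\mathcal N\big(x+\delta_k(\tfrac12x+u),\,\delta_k\big),\qquad
\pi(\cdot\mid s,y,k)=\mathcal N\big((I-\tfrac12\delta_{k-1})y,\,\delta_{k-1}\big).\tag{3}
$$

If the controls are bounded and some $\delta_k$ with $k\ge1$ changes, then $\Delta m$ is unbounded in $x$. Hence $D_q=\infty$, and (2) gives no guarantee.

## 3 Return Improvement with Learned Noise Schedules

We first record what existing techniques give for arbitrary kernels. We then state the depth-free bound and apply it to the VP sampler.

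### 3.1 A Baseline for Arbitrary Kernels

The next bound is a direct adaptation of the marginal Pinsker argument of Li et al. (2025).

**Proposition 3.1 (Arbitrary kernels).** *Make the assumptions of (2). Let $\mathcal K_k$ be the supremum over $s$ of the KL divergence of the candidate law of $x^k$ from its rollout law. Then*

$$
|\mathcal E|\le\big(2\epsilon_A\sqrt{2D_q}+\mathcal TD_q+2\mathcal T\epsilon_G\big)\,\Gamma,\qquad
\Gamma=\sum_{t\ge0}\gamma^t\sum_{k=1}^K\min\Big\{1,\sqrt{(t\mathcal K_0+\mathcal K_k)/2}\Big\}.
$$

*This penalty never exceeds that of (2), and $\Gamma\le(K/(1-\gamma))^{3/2}\sqrt{D_q/2}$.*

App. A.1 gives the proof. The bound keeps the suprema of (2), and $\Gamma$ grows linearly in $K$ even if the $\mathcal K_k$ do not grow at all.

### 3.2 The Depth-Free Bound

We replace suprema over latents by moments. An *interpolating chain* is a denoising chain at a fixed state $s$ whose $k$-th kernel is

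$$
\mathcal N(m_0+\alpha_k\Delta m,\ \Sigma_0+\tau_k\Delta\Sigma),\qquad \alpha_k,\tau_k\in[0,1].
$$

For a function $U$ of $(s,x^{0:K})$, let $\|U\|_*$ be the supremum of its $L^2$ norm over all states and interpolating chains.

Three quantities measure the update:

$$
\mathsf D=\sum_{k=1}^K\Big\|\tfrac12\big|\Sigma_0^{-1/2}\Delta m(\tilde s_k)\big|^2\Big\|_*,\qquad
\eta=\sup_{s,k}\big\|\Sigma_0^{-1/2}\Delta\Sigma\,\Sigma_0^{-1/2}\big\|_{\rm op},
$$

and $\bar\eta\le\sqrt d\,\eta$, which is defined like $\eta$ with the Frobenius norm. Thus $\mathsf D$ measures the part of the chain KL that comes from the means. The *effective depth* is

$$
\mathsf W=d+\big\||x^0|^2\big\|_*+\max_{i=0,1}\Big\|\sum_{k=1}^K\big|\Sigma_0^{-1/2}\big(m_i(\tilde s_k)-x^k\big)\big|^2\Big\|_* .
$$

Its last term is the drift energy. This term stays bounded when drifts and variances are both of order $1/K$ per step. Finally, the scales of the soft reward and of the log-ratio change are

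$$
\sigma=\min_{b\in\mathbb R}\Big\|R(s,x^0)-\mathcal T\sum_kc_0(\tilde s_k)-b\Big\|_*,\qquad
\mathsf G=\min_{b\in\mathbb R}\Big\|\sum_k(c_1-c_0)(\tilde s_k)-b\Big\|_* .
$$

**Theorem 3.2 (Depth-free return improvement).** *Consider a Gaussian DA-MDP in which $\mathsf D$, $\|R\|_*$ and all $\|c_i(\tilde s_k)\|_*$ are finite. Suppose that $\bar\eta\le1/5$, and set*

$$
\mathsf M=\mathsf D+8\min\{K\bar\eta^2,\ \mathsf W\eta^2\}.
$$

*Then*

$$
\boxed{\ \big|\mathcal J_1-\mathcal J_0-\Delta\mathcal J^{\rm surr}\big|\ \le\ \frac{45\,\sigma\,\mathsf M}{(1-\gamma)^2}+\frac{\mathcal T\,\mathsf G\sqrt{10\,\mathsf M}}{(1-\gamma)^{3/2}}.\ }\tag{4}
$$

A surrogate gain above the right-hand side therefore guarantees a higher return. The condition $\bar\eta\le1/5$ concerns a single step and does not tighten as $K$ grows.

Up to a constant, $\mathsf M$ never exceeds the worst-case chain KL. Indeed, $z-\log(1+z)\ge\frac25z^2$ for $|z|\le\frac15$, so the Gaussian KL formula gives $\mathsf D\le KD_q$ and $\bar\eta^2\le5D_q$. Hence $\mathsf M\le41KD_q$.

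The proof is in App. A.2. To see why $K$ disappears, take $d=1$ and write the noise of one step as $(\xi+\xi')/\sqrt2$. Let $Z$ be the point reached after the first half of the noise.

The score of a relative variance change $\eta$ has the same effect on the future as $\eta\,\xi\xi'$. Since the future depends on $\xi$ only through $Z$, this can be replaced by $\eta\,\mathbb E[\xi\mid Z]\,\xi'$. The original scores have total variance of order $K\eta^2$. A time-reversal argument shows that the reduced scores have total variance $O(\mathsf W\eta^2)$. The main work is to carry this reduction through the second-order terms of both the return and the surrogate.

### 3.3 Example: The Variance-Preserving Sampler

Write $\langle x\rangle=(d+|x|^2)^{1/2}$. Let $(u_0,\delta)$ be the rollout parameters in (3), and let $(u_1,\delta')$ be the candidate parameters.

**Corollary 3.3 (VP sampler).** *Suppose that $|R|\le R_{\max}$ and that, for some $L\ge1$,*

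$$
|u_0|,|u_1|\le L\langle x\rangle,\qquad\sum_{k=0}^K\|\delta_k\|_{\rm op}\le L,\qquad\delta_k\preceq L\,\delta_{k-1}.
$$

*Suppose that $|u_1-u_0|\le\varepsilon\langle x\rangle$ and that $|\delta'_{k,j}/\delta_{k,j}-1|\le\eta\le1/(5\sqrt d)$ for all $0\le k\le K$ and all coordinates $j$. Then*

$$
|\mathcal E|\le C_L\,\frac{(R_{\max}+\mathcal Td)\;d\,(\varepsilon^2+\eta^2)}{(1-\gamma)^2},
$$

*where $C_L$ depends only on $L$. This holds whether entropy is measured before or after the $\tanh$ transform.*

App. A.3 gives the proof. Here the reverse and forward kernels change together, the soft rewards are unbounded, and the controls may be discontinuous.

## 4 Related Work

Surrogate improvement bounds go back to Kakade and Langford (2002), Schulman et al. (2015) and Achiam et al. (2017). The closest result to ours is (2), whose single-step form also appears in Sanokowski et al. (2026). For horizon $T$, Li et al. (2025) reduce the coefficient of the maximal KL from order $T^2$ to $T^{3/2}$. Ping et al. (2026), following Qi et al. (2026), bound the error for flow models by $K^2$ times a squared total variation, or by a sum of $K$ total variations. Zhao et al. (2023) obtain a continuous-time bound under Lipschitz and monotonicity conditions and a sufficiently large discount rate.

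The table compares the second-order bounds on a driftless chain of total variance one, with all variances multiplied by $1+\eta$. We fix $d$, $\gamma$ and the reward range, set $\mathcal T=0$, and take $K\eta^2$ small.

| Bound | Order of the penalty |
|---|---|
| Sanokowski et al. (2025); Ping et al. (2026) | $K^2\eta^2$ |
| Li et al. (2025) | $K^{3/2}\eta^2$ |
| Any divergence-based penalty (Section 5) | at least $K\eta^2$ |
| Theorem 3.2 | $\eta^2$ |

Several ideas in the proof have continuous-time antecedents. Exchanging noise for a score-dependent drift underlies the probability-flow ODE (Song et al., 2021) and the entropy estimates of Bogachev et al. (2016). Konakov et al. (2017) prove stability of densities for diffusions and Markov chains with perturbed bounded coefficients. These stability results control marginal laws, and inserting such control into Proposition 3.1 still leaves a factor $K$.

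Our time-reversal lemma follows the entropy method of Föllmer (1985). It uses the backward martingale viewpoint of Fontbona and Jourdain (2016) and an argument of Garsia (1973). In statistical physics, Ptaszyński et al. (2024) prove a related principle, that dissipation limits the linear response to kinetic perturbations.

## 5 Matching Examples

We use exactly solvable examples to answer two questions: whether any term of (4) can be reduced, and whether a divergence-based argument could give the same conclusion.

**Proposition 5.1 (Optimality).** *There is a universal $c>0$ with the following property. For every $\gamma\in[\frac12,1)$ and $K\ge3$, each case below is realized by a Gaussian DA-MDP with $d=2$ and $|R|\le1$.*

*(a) For any integer $2\le W<K$ and any $0<\eta\le\frac15$ with $W\eta^2\le1-\gamma$:*
$$\mathcal T=0,\quad\mathsf D=0,\quad\mathsf W\le W/c,\quad\mathcal E\le-\frac{cW\eta^2}{(1-\gamma)^2}.$$

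*(b) For any $\mu>0$ with $\mu^2\le1-\gamma$:*
$$\mathcal T=0,\quad\eta=0,\quad\mathsf D=\mu^2/2,\quad\mathcal E\le-\frac{c\,\mathsf D}{(1-\gamma)^2}.$$

*(c) For any such $\mu$ and any $\mathcal T,G_0>0$:*
$$\sigma=\eta=0,\quad\mathsf D=\mu^2/2,\quad\mathsf G\le G_0,\quad\mathcal E\le-\frac{c\,\mathcal TG_0\sqrt{\mathsf D}}{(1-\gamma)^{3/2}}.$$

App. A.4 gives the constructions. Since $\mathcal E$ is affine in $\mathcal T$, cases (a) and (b) persist, with $c$ halved, at all sufficiently small positive temperatures.

**Limits of divergence-based penalties.** The update in (a) keeps the means fixed and multiplies the variance of one coordinate by $1+\eta$ at every step. The law of its likelihood ratios does not depend on the drift. Every $f$-divergence between kernels or augmented trajectories therefore takes the same value as for a driftless chain.

Consider any valid penalty that depends only on such divergences, $K$, $\gamma$ and the reward range. For $2\eta^2\le1-\gamma$, take $W=\min\{K-1,\lfloor(1-\gamma)/\eta^2\rfloor\}$ in (a). The penalty must then be at least of order

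$$
\frac{\min\{K\eta^2,\ 1-\gamma\}}{(1-\gamma)^2},
$$

also on the driftless chain. On that chain, Theorem 3.2 gives $O(\eta^2/(1-\gamma)^2)$.

## 6 Conclusion, Limitations and Future Work

The worst-case surrogate error of a schedule update in a Gaussian DA-MDP is governed by the drift energy of the sampler. For the VP sampler, this gives a finite improvement guarantee that does not deteriorate as denoising steps are added.

The depth-free bound requires Gaussian reverse kernels whose covariance does not depend on the noisy action. For other kernels, including Product-Beta diffusion, we prove only Proposition 3.1. Theorem 3.2 uses different constants from (2), so it need not be smaller in every instance where (2) is finite. Its numerical constants are not optimized.

Like (2), our results assume an exact critic, take a supremum over environment states, and concern the augmented return. Extending the midpoint argument to Beta and discrete diffusions remains open.

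## A Derivations

### A.1 The Baseline Bound

We use two facts from the proof of (2) in Sanokowski et al. (2025), Steps 1–3. First,

$$\mathcal J_1-\mathcal J_0=\mathbb E_1\sum_{t,k}\gamma^tg(\tilde s_{t,k}).$$

Second, $g=\bar A-\mathcal T\kappa+\mathcal T\bar G$, where $|\bar A|\le\epsilon_A\sqrt{2D_q}$, $0\le\kappa\le D_q$ and $|\bar G|\le\epsilon_G$. Hence the first factor in Proposition 3.1 bounds $\sup g-\inf g$.

Apply the chain rule to $(s_0,x_0^0,\dots,s_{t-1},x_{t-1}^0,s_t,x_t^k)$. It bounds the KL between the two laws of $\tilde s_{t,k}$ by $t\mathcal K_0+\mathcal K_k$. Subtracting (1) and applying Pinsker's inequality gives the stated bound.

For the comparison, put $n=tK+K-k$. Then $t\mathcal K_0+\mathcal K_k\le nD_q$, and

$$
\sum_{t,k}\gamma^t=\frac K{1-\gamma},\qquad\sum_{t,k}\gamma^tn=\frac{B_{K,\gamma}}2\le\frac{K^2}{(1-\gamma)^2}.
$$

Since $\sqrt n\le n$, we have $\Gamma\le\frac12B_{K,\gamma}\sqrt{D_q/2}$. Using this for the $\epsilon_A$ and $\epsilon_G$ terms, and $\Gamma\le K/(1-\gamma)$ for the remaining term, recovers (2). Cauchy–Schwarz gives the last claim. ∎

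### A.2 The Depth-Free Bound

**Statement to be proved.** Under the hypotheses of Theorem 3.2, we decompose $\mathcal E=\sum_t\gamma^t\mathcal E_t$ and show that

$$
|\mathcal E_t|\le9\sigma\Lambda+\mathcal T\mathsf G\sqrt{2\Lambda},\qquad\Lambda:=5(t+1)\mathsf M.\tag{5}
$$

**Assumptions and notation.** Single bars denote Euclidean or Hilbert–Schmidt norms, and $\|\cdot\|_2$ is the $L^2$ norm. We use three standard facts about $\xi\sim\mathcal N(0,I)$ (Nualart, 2006, Ch. 1). If $w$ is a smooth vector field with $w(\xi),\nabla w(\xi)\in L^2$, then

$$
\mathbb E\operatorname{div}w=\mathbb E\,\xi\cdot w,\tag{G1}
$$

$$
\mathbb E(\xi\cdot w-\operatorname{div}w)^2\le\mathbb E|w|^2+\mathbb E|\nabla w|^2.\tag{G2}
$$

If $U(\xi)\in L^2$ and $f(z)=\mathbb E\,U(z+\xi)$, then $f$ is smooth, $\nabla f(0)=\mathbb E[\xi U(\xi)]$, and

$$
\operatorname{Var}U(\xi)=\sum_{j\ge1}|\nabla^jf(0)|^2/j!\,.\tag{G3}
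$$

**Proof roadmap.**

1. Reduce to a finite horizon and interpolate between the policies.
2. Split each transition at its midpoint and reduce the score.
3. Bound the reduced score by time reversal.
4. Bound the second derivative of the return.
5. Bound the second-order remainder of the surrogate.
6. Combine the estimates.

#### Step 1: Reduce to a finite horizon

**Substep 1.1: Separate the environment times.** Fix $t$ and let $N=(t+1)K$. Number the first $N$ decisions in the order in which they are made. Decision $n$ is made at the augmented state $X_{n-1}$ and has outcome $Y_n\in\mathbb R^d$. We write $s$ for the environment state at that decision. The law of $X_n$ given the past and $Y_n$ depends only on $(s,Y_n)$.

Let $\mathbb E_\lambda$ refer to the kernels $q_\lambda=\mathcal N(m_\lambda,\Sigma_\lambda)$, where $m_\lambda=m_0+\lambda\Delta m$ and $\Sigma_\lambda=\Sigma_0+\lambda\Delta\Sigma$. With the minimizing constants $b,b'$ from the definitions of $\sigma$ and $\mathsf G$, put

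$$
F=R(s_t,x_t^0)-\mathcal T\sum_kc_0(\tilde s_{t,k})-b,\qquad G=\sum_k(c_1-c_0)(\tilde s_{t,k})-b',\qquad\phi(\lambda)=\mathbb E_\lambda F.
$$

Conditioning on $s_t$ shows that $\|F\|_2\le\sigma$ and $\|G\|_2\le\mathsf G$ whenever chain $t$ is an interpolating chain.

At decision $n$, remove from $F$ the constant and those terms $c_0(X_j)$ with $j<n$. The conditional expectation of the rest under $\mathbb E_\lambda$, given the past and $Y_n$, is a function $Q_n^\lambda(s,Y_n)$. Define

$$
S=\sum_{n=1}^N\mathbb E_0\int(q_1-q_0)(y\mid X_{n-1})\,Q_n^0(s,y)\,dy.
$$

Its $n$-th term is the change in the mean of $F$ when only decision $n$ uses $q_1$.

At environment time $r$, the critic $Q_{\rm roll}$ is the sum over $t\ge r$ of $\gamma^{t-r}$ times the corresponding $Q_n^0$. Substituting this in (1) gives $\mathcal E=\sum_t\gamma^t\mathcal E_t$, where

$$
\mathcal E_t=\phi(1)-\phi(0)-S-\mathcal T(\mathbb E_1G-\mathbb E_0G).\tag{6}
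$$

The rearrangement is valid because $\mathbb E_0\int q_i|Q_n^0|\le\|R\|_*+\mathcal T\sum_k\|c_0(\tilde s_k)\|_*$ for all $n$ and $t$.

**Substep 1.2: Differentiate along the interpolation.** Evaluate $\psi_n=\partial_\lambda q_\lambda/q_\lambda$ and $\omega_n=\partial_\lambda^2q_\lambda/q_\lambda$ at $(Y_n\mid X_{n-1})$, and set $\Psi_n=\sum_{j\le n}\psi_j$.

Since $\mathsf D<\infty$ and $\Sigma_\lambda\succeq\frac45\Sigma_0$, we have $\psi_n\in L^4$ and $\omega_n\in L^2$, uniformly in $\lambda$. By Fubini's theorem, we may integrate Taylor's formula for the trajectory density against $F$ or $G$. Both $\psi_n$ and $\omega_n$ have mean zero given the past, so

$$
\phi''(\lambda)=\sum_n\mathbb E_\lambda[\omega_nQ_n^\lambda]+2\sum_n\mathbb E_\lambda[\Psi_{n-1}\psi_nQ_n^\lambda],\qquad
\frac d{d\lambda}\mathbb E_\lambda G=\mathbb E_\lambda[\Psi_NG].\tag{7}
$$

In Steps 2–4 we fix $\lambda$ and mostly omit it.

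#### Step 2: Split each transition and reduce the score

**Substep 2.1: Introduce the midpoint.** Put $v=\Sigma_\lambda/2$. With independent standard Gaussian vectors $\xi_n,\xi_n'$, generate decision $n$ as

$$
Z_n=m_\lambda(X_{n-1})+v^{1/2}\xi_n,\qquad Y_n=Z_n+v^{1/2}\xi_n'.
$$

Conditioning on $Z_n$ always includes the current environment state. Because $v$ does not depend on the noisy action, the past and the future are conditionally independent given $Z_n$. Define

$$
a_n=v^{-1/2}\Delta m(X_{n-1}),\qquad\Theta_n=\Sigma_\lambda^{-1/2}\Delta\Sigma\,\Sigma_\lambda^{-1/2},\qquad\hat\xi_n=\mathbb E[\xi_n\mid Z_n].
$$

Define also the operators $\tilde\nabla=v^{1/2}\nabla_z$ and $\mathcal L=\sum_{i,j}(\Theta_n)_{ij}\tilde\nabla_i\tilde\nabla_j$.

Let $f_n(z)=\mathbb E\,Q_n(s,z+v^{1/2}\xi')$ for fixed $s$, and let $\varsigma_n^2=\operatorname{Var}(Q_n\mid Z_n)$. Derivatives of $f_n$ are evaluated at $Z_n$. The variables $Q_n-f_n(Z_n)$ are distinct increments of the Doob martingale of $F$. Together with (G3), this gives

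$$
\sum_{j\ge1}\frac{|\tilde\nabla^jf_n|^2}{j!}=\varsigma_n^2,\qquad\sum_n\mathbb E\varsigma_n^2\le\sigma^2.\tag{8}
$$

**Substep 2.2: Move one derivative to the first half.** By the heat equation, differentiating a Gaussian average in $\lambda$ applies the operator

$$\Delta m\cdot\nabla+\tfrac12\sum_{i,j}\Delta\Sigma_{ij}\partial_i\partial_j=a_n\cdot\tilde\nabla+\mathcal L.$$

Its coefficients are constant given $X_{n-1}$. Applying (G1) to $\xi_n$ replaces one factor $\mathcal L$ by $\Theta_n\xi_n\cdot\tilde\nabla$. Thus

$$
\mathbb E[\psi_nQ_n\mid X_{n-1}]=\mathbb E\big[(a_n+\Theta_n\xi_n)\cdot\tilde\nabla f_n\mid X_{n-1}\big].\tag{9}
$$

Do the same with the square of the operator, and then condition on $Z_n$ in the term containing $\xi_n$. This gives

$$
\mathbb E[\omega_nQ_n]=\mathbb E\big[(a_n\cdot\tilde\nabla)^2f_n+(2a_n+\Theta_n\hat\xi_n)\cdot\tilde\nabla\mathcal Lf_n\big].\tag{10}
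$$

**Substep 2.3: Define the reduced score.** Set

$$
\zeta_n=a_n+\Theta_n\hat\xi_n,\qquad\widehat\Psi_n=\sum_{j\le n}\zeta_j\cdot\xi_j'.
$$

Then $\widehat\Psi$ is a martingale. Given everything before $\xi_n'$, its $n$-th increment is $\mathcal N(0,|\zeta_n|^2)$.

Identity (9) holds with $Q_n$ replaced by any square-integrable $U(s,Y_n)$, and $f_n$ by the corresponding average $f_U$. Take expectations and condition on $Z_n$ in the term containing $\xi_n$. Since $\tilde\nabla f_U=\mathbb E[\xi_n'U\mid Z_n]$, we obtain

$$
\mathbb E[\psi_nU]=\mathbb E[\zeta_n\cdot\tilde\nabla f_U]=\mathbb E[(\zeta_n\cdot\xi_n')U].
$$

The equality of the outer terms extends to functions of the later trajectory by the Markov property. Both terms vanish for functions of the trajectory up to $X_{n-1}$. Consequently,

$$
h_n:=\mathbb E[\Psi_n\mid X_n]=\mathbb E[\widehat\Psi_n\mid X_n],\qquad\mathbb E[\Psi_NG]=\mathbb E[\widehat\Psi_NG].\tag{11}
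$$

The second identity uses that $G$ is a sum of functions of single augmented states.

#### Step 3: Bound the reduced score

**Substep 3.1: Bound the recoverable noise.**

**Lemma A.1.** *Let $y_0\sim\mathcal N(0,I)$ and $y_j=y_{j-1}+v_j^{1/2}(b_j+\xi_j)$ for $1\le j\le J$. Here each $v_j$ is a fixed positive definite matrix, $b_j$ is a function of $y_{j-1}$, and the $\xi_j$ are independent standard Gaussians, independent of $y_0$. With $\mathcal B=\sum_j|b_j|^2$,*

$$
\Big\|\sum_j\big|\mathbb E[\xi_j\mid y_j]\big|^2\Big\|_2\le4\big\||y_J|^2\big\|_2+10\|\mathcal B\|_2+20.
$$

*Proof.* Assume that the right-hand side is finite. Put $e_j=v_j^{-1/2}(y_j-y_{j-1})$ and $\mathcal G_j=\sigma(y_j,\dots,y_J)$. Let $\mathbb P^\circ$ be the law under which $y_J,e_1,\dots,e_J$ are independent standard Gaussians. Let $\rho_j$ be the density of the true law with respect to $\mathbb P^\circ$ on $\mathcal G_j$. Then

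$$
\log\rho_0=\tfrac12|y_J|^2-\tfrac12|y_0|^2+\sum_jb_j\cdot\xi_j+\tfrac12\mathcal B.
$$

The martingale sum has second moment $\mathbb E\mathcal B$, so

$$
\|\log_+\rho_0\|_2\le\tfrac12\big\||y_J|^2\big\|_2+\tfrac12\|\mathcal B\|_2+\|\mathcal B\|_2^{1/2}.
$$

As $j$ decreases, $1/\rho_j$ is a positive martingale of mean one under the true law. The maximal inequality shows that $V=\max_j\log_+(1/\rho_j)$ satisfies $\mathbb P(V>u)\le e^{-u}$. Hence $\|V\|_2\le\sqrt2$. Each $\log\rho_j$ is integrable, because it is at least $-V$ and $\mathbb E\log\rho_j\le\mathbb E\log\rho_0$ by data processing.

The variable $\kappa_j=\mathbb E[\log(\rho_{j-1}/\rho_j)\mid\mathcal G_j]$ is the KL divergence of the conditional law of $e_j$ from $\mathcal N(0,I)$. Testing the variational formula for KL with linear functions gives $|\mathbb E[e_j\mid\mathcal G_j]|^2\le2\kappa_j$. By the Markov property and $\xi_j=e_j-b_j$,

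$$
r_j:=|\mathbb E[\xi_j\mid y_j]|^2=|\mathbb E[\xi_j\mid\mathcal G_j]|^2\le4\kappa_j+2\,\mathbb E[|b_j|^2\mid\mathcal G_j].
$$

The logarithms telescope, so

$$
\mathbb E\Big[\sum_{i\le j}r_i\,\Big|\,\mathcal G_j\Big]\le\mathbb E[U\mid\mathcal G_j],\qquad U:=4\log_+\rho_0+4V+2\mathcal B.
$$

This remains true if each $r_j$ is truncated at a finite level. For the truncated variables, $r=\sum_jr_j$ satisfies

$$
\mathbb Er^2\le2\sum_j\mathbb E\Big[r_j\sum_{i\le j}r_i\Big]\le2\,\mathbb E[rU].
$$

Thus $\|r\|_2\le2\|U\|_2$, and monotone convergence removes the truncation. Finally, $4\sqrt z\le z+4$ gives $\|U\|_2\le2\||y_J|^2\|_2+5\|\mathcal B\|_2+10$. ∎

**Substep 3.2: Apply the lemma to each chain.** Since $\Sigma_\lambda\succeq\frac45\Sigma_0$,

$$
|a_n|^2\le\tfrac52|\Sigma_0^{-1/2}\Delta m|^2,\qquad\|\Theta_n\|_{\rm op}\le\tfrac54\eta,\qquad|\Theta_n|\le\tfrac54\bar\eta.
$$

Condition on the environment state of one chain, and apply Lemma A.1 to its $2K$ half steps. The first halves have $b_j=v^{-1/2}(m_\lambda-x)$, and the second halves have $b_j=0$. By convexity in $\lambda$, $\|\mathcal B\|_2$ is at most $\frac52$ times the last term of $\mathsf W$. Summing over this chain gives $\|\sum|\hat\xi_n|^2\|_2\le25\mathsf W$, and hence

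$$
\Big\|\sum|\Theta_n\hat\xi_n|^2\Big\|_2\le40\,\mathsf W\eta^2.
$$

Jensen's inequality also gives $\||\Theta_n\hat\xi_n|^2\|_2\le\sqrt3\,|\Theta_n|^2$, so the same sum has norm at most $3K\bar\eta^2$. The sum of $|a_n|^2$ over the chain has norm at most $5\mathsf D$.

Add the $t+1$ chains by Minkowski's inequality. Since $\bar\eta^2\le\min\{K\bar\eta^2,d\eta^2\}\le\mathsf M/8$, we obtain

$$
\Big\|\sum_{n=1}^N\big(|a_n|^2+|\Theta_n\hat\xi_n|^2\big)\Big\|_2\le\Lambda,\qquad
\Big\|\sum_{n=1}^N|\zeta_n|^2\Big\|_2\le2\Lambda,\qquad|\Theta_n|\le\frac{\sqrt\Lambda}5.\tag{12}
$$

#### Step 4: Bound the second derivative of the return

**Substep 4.1: Bound the single-step terms.** By (8),

$$|(a_n\cdot\tilde\nabla)^2f_n|\le\sqrt2\,|a_n|^2\varsigma_n,\qquad|\tilde\nabla\mathcal Lf_n|\le\sqrt6\,|\Theta_n|\varsigma_n.$$

Also $\sum|a_n|^4\le(\sum|a_n|^2)^2$ and $|2a_n+\Theta_n\hat\xi_n|^2\le5(|a_n|^2+|\Theta_n\hat\xi_n|^2)$. Cauchy–Schwarz in (10), with (8) and (12), gives

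$$
\sum_n|\mathbb E[\omega_nQ_n]|\le\Big(\sqrt2+\frac{\sqrt{30}}5\Big)\sigma\Lambda\le2.6\,\sigma\Lambda.\tag{13}
$$

**Substep 4.2: Split the interactions between steps.** By (9) and (11),

$$\mathbb E[\Psi_{n-1}\psi_nQ_n]=\mathbb E[h_{n-1}(a_n+\Theta_n\xi_n)\cdot\tilde\nabla f_n].$$

Write $a_n+\Theta_n\xi_n=\zeta_n+\Theta_n(\xi_n-\hat\xi_n)$ and put $\bar h_n=\mathbb E[h_{n-1}\mid Z_n]$. Then

$$
\mathbb E[\Psi_{n-1}\psi_nQ_n]=\underbrace{\mathbb E\big[\widehat\Psi_{n-1}\,\zeta_n\cdot\tilde\nabla f_n\big]}_{\mathrm I_n}+\underbrace{\mathbb E\big[(h_{n-1}-\bar h_n)\,\xi_n\cdot\Theta_n\tilde\nabla f_n\big]}_{\mathrm{II}_n}.
$$

For $\mathrm I_n$, we used (11) and the fact that $\zeta_n\cdot\tilde\nabla f_n$ is a function of $(X_{n-1},\xi_n)$. For $\mathrm{II}_n$, we used the conditional covariance identity

$$\mathbb E[h_{n-1}(\xi_n-\hat\xi_n)\mid Z_n]=\mathbb E[(h_{n-1}-\bar h_n)\xi_n\mid Z_n].$$

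Every product here has two factors in $L^4$ and one in $L^2$, so it is integrable.

**Substep 4.3: Bound the first interaction.** Let

$$P=\sum_n\mathbb E[\widehat\Psi_n^2|\zeta_n|^2]=\sum_n\mathbb E\big[\widehat\Psi_{n-1}^2|\zeta_n|^2+|\zeta_n|^4\big]<\infty.$$

The Gaussian increments give $\mathbb E\widehat\Psi_N^4=\sum_n\mathbb E[6\widehat\Psi_{n-1}^2|\zeta_n|^2+3|\zeta_n|^4]\le6P$. Since $\widehat\Psi^2$ is a submartingale, (12) yields

$$
P\le\mathbb E\Big[\widehat\Psi_N^2\sum_n|\zeta_n|^2\Big]\le\sqrt{6P}\cdot2\Lambda.
$$

Cauchy–Schwarz and (8) now give

$$
\sum_n|\mathrm I_n|\le\sigma\sqrt P\le2\sqrt6\,\sigma\Lambda\le4.9\,\sigma\Lambda.\tag{14}
$$

**Substep 4.4: Bound the second interaction.** The Markov property gives $\bar h_n=\mathbb E[\widehat\Psi_{n-1}\mid Z_n]$ and $h_n=\mathbb E[\bar h_n+\zeta_n\cdot\xi_n'\mid X_n]$. The two summands are orthogonal, so

$$
\|h_n\|_2^2\le\|\bar h_n\|_2^2+\mathbb E|\zeta_n|^2=\|h_{n-1}\|_2^2-\|h_{n-1}-\bar h_n\|_2^2+\mathbb E|\zeta_n|^2.
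$$

Summing from $h_0=0$ gives

$$\sum_n\|h_{n-1}-\bar h_n\|_2^2\le2\Lambda.$$

Given $X_{n-1}$, view $w=\Theta_n\tilde\nabla f_n$ as a vector field in $\xi_n$. By (8), both $|w|^2+|\nabla w|^2$ and $(\operatorname{div}w)^2$ are at most $2|\Theta_n|^2\varsigma_n^2$. Hence (G2) and (12) give $\|\xi_n\cdot w\|_2\le\frac{2\sqrt2}5\sqrt\Lambda\,\|\varsigma_n\|_2$. Therefore

$$
\sum_n|\mathrm{II}_n|\le\sqrt{2\Lambda}\cdot\tfrac{2\sqrt2}5\sqrt\Lambda\,\sigma=0.8\,\sigma\Lambda.\tag{15}
$$

Inserting (13)–(15) in (7) shows that $|\phi''(\lambda)|\le14\sigma\Lambda$ for every $\lambda\in[0,1]$. Thus

$$
|\phi(1)-\phi(0)-\phi'(0)|\le7\sigma\Lambda.\tag{16}
$$

#### Step 5: Bound the remainder of the surrogate

**Substep 5.1: Separate the mean and covariance changes.** Use the notation of Step 2 at $\lambda=0$, where $|\Theta_n|\le\frac15$. Let

$$
\Phi_n(\alpha,\tau)=\mathbb E_0\int\mathcal N(dy;m_\alpha(X_{n-1}),\Sigma_\tau)\,Q_n^0(s,y).
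$$

Then $S=\sum_n[\Phi_n(1,1)-\Phi_n(0,0)]$ and $\phi'(0)=\sum_n(\partial_\alpha+\partial_\tau)\Phi_n(0,0)$. Taylor's formula, justified as in Substep 1.2, gives

$$
S-\phi'(0)=\sum_n\int_0^1\Big[(1-\tau)\,\partial_\alpha^2\Phi_n(\tau,1)+\partial_\alpha\partial_\tau\Phi_n(0,\tau)+(1-\tau)\,\partial_\tau^2\Phi_n(0,\tau)\Big]d\tau.\tag{17}
$$

**Substep 5.2: Bound the mean term.** Put $u_n=\Sigma_1^{-1/2}\Delta m(X_{n-1})$. Differentiating the density of $\mathcal N(m_\alpha,\Sigma_1)$ twice in $\alpha$ multiplies it by $(u_n\cdot\xi)^2-|u_n|^2$, where $\xi$ is its standardized noise. This factor has conditional mean zero and conditional second moment $2|u_n|^4$.

Under the policy that changes only decision $n$, we may therefore replace $Q_n^0$ by $F$. This policy consists of interpolating chains, so

$$|\partial_\alpha^2\Phi_n(\alpha,1)|\le\sqrt2\,\sigma\big\||u_n|^2\big\|_2.$$

Since $\sum_n\||u_n|^2\|_2\le\frac52(t+1)\mathsf D\le\Lambda/2$, the first term of (17) contributes at most $0.4\,\sigma\Lambda$.

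**Substep 5.3: Bound the covariance terms.** Keep the rollout midpoint $Z_n$ and place the covariance change in the second half step. Define

$$
f_n^\tau(z)=\int\mathcal N(dy;z,v+\tau\Delta\Sigma)\,Q_n^0(s,y),\qquad v+\tau\Delta\Sigma=v^{1/2}(I+2\tau\Theta_n)v^{1/2}\succ0.
$$

Then $\Phi_n(\alpha,\tau)=\mathbb E_0f_n^\tau(Z_n+\alpha\Delta m)$ and $\partial_\tau f_n^\tau=\mathcal Lf_n^\tau$. We claim that

$$
|\tilde\nabla\mathcal Lf_n^\tau(Z_n)|\le4|\Theta_n|\varsigma_n.\tag{18}
$$

First suppose that $Q_n^0(s,\cdot)$ is a polynomial. Then $f_n^\tau=\sum_l\tau^l\mathcal L^lf_n/l!$, and $|\tilde\nabla\mathcal L^{l+1}f_n|\le|\Theta_n|^{l+1}|\tilde\nabla^{2l+3}f_n|$. Cauchy–Schwarz and the first identity in (8) give

$$
|\tilde\nabla\mathcal Lf_n^\tau|^2\le|\Theta_n|^2\varsigma_n^2\sum_{l\ge0}\frac{(2l+3)!}{25^l\,(l!)^2}.
$$

The first two terms of the series are $6$ and $4.8$. Each later term is at most $0.42$ times its predecessor, so the sum is below $16$.

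The eigenvalues of $I+2\tau\Theta_n$ lie in $[\frac35,\frac75]$. Hence the density ratio of $\mathcal N(0,I+2\tau\Theta_n)$ to $\mathcal N(0,I)$, multiplied by any polynomial, is square integrable under $\mathcal N(0,I)$. For fixed $Z_n=z$, both sides of (18) are therefore continuous in $Q_n^0(s,\cdot)\in L^2(\mathcal N(z,v))$. Density of polynomials proves (18). The same argument bounds every derivative of $f_n^\tau$ of positive order by a constant times $\varsigma_n$, which justifies the next use of (G1).

Arguing as for (10), we obtain

$$
\partial_\alpha\partial_\tau\Phi_n(0,\tau)=\mathbb E_0[a_n\cdot\tilde\nabla\mathcal Lf_n^\tau],\qquad
\partial_\tau^2\Phi_n(0,\tau)=\mathbb E_0[\Theta_n\hat\xi_n\cdot\tilde\nabla\mathcal Lf_n^\tau].
$$

By (8), (12) and (18), these two terms contribute at most

$$
\frac{4\sqrt\Lambda}5\sum_n\mathbb E_0\Big[\big(|a_n|+\tfrac12|\Theta_n\hat\xi_n|\big)\varsigma_n\Big]\le\frac{4\sqrt\Lambda}5\sqrt{\frac{5\Lambda}4}\,\sigma\le0.9\,\sigma\Lambda
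$$

to (17). Hence

$$
|S-\phi'(0)|\le2\sigma\Lambda.\tag{19}
$$

#### Step 6: Combine the estimates

Equations (7), (11) and (12) give

$$
|\mathbb E_1G-\mathbb E_0G|\le\sup_\lambda\|\widehat\Psi_N\|_2\,\|G\|_2\le\mathsf G\sqrt{2\Lambda}.
$$

Inserting this bound, (16) and (19) in (6) proves (5). Finally, $\sum_t\gamma^t(t+1)=(1-\gamma)^{-2}$, and Cauchy–Schwarz gives $\sum_t\gamma^t\sqrt{t+1}\le(1-\gamma)^{-3/2}$. Summing (5) with weights $\gamma^t$ proves (4). ∎

### A.3 The Variance-Preserving Sampler

In this section, $C$ denotes constants that depend only on $L$, and $\bar\delta_k=\|\delta_k\|_{\rm op}$.

**Moments.** A step of an interpolating chain has the form $x'=x+\beta+\Sigma^{1/2}\xi$, with $|\beta|\le C\bar\delta_k\langle x\rangle$ and $\Sigma\preceq2\bar\delta_kI$. Consider the increment

$$
\langle x'\rangle^2-\langle x\rangle^2=2x\cdot\beta+|\beta|^2+2(x+\beta)\cdot\Sigma^{1/2}\xi+|\Sigma^{1/2}\xi|^2.
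$$

Since $\bar\delta_k\le L$ and $d\le\langle x\rangle^2$, its conditional mean is at most $C\bar\delta_k\langle x\rangle^2$. Its conditional second moment is at most $C\bar\delta_k\langle x\rangle^4$. Thus $\mathbb E[\langle x'\rangle^4\mid x]\le(1+C\bar\delta_k)\langle x\rangle^4$. Iterating gives $\|\langle x^k\rangle^2\|_*\le Cd$ for all $k$.

**Size of the update.** We have $\Delta m=(\delta_k'-\delta_k)(\frac12x+u_1)+\delta_k(u_1-u_0)$. Therefore

$$
|\delta_k^{-1/2}(m_i-x)|^2\le C\bar\delta_k\langle x\rangle^2,\qquad|\delta_k^{-1/2}\Delta m|^2\le C\bar\delta_k(\varepsilon^2+\eta^2)\langle x\rangle^2.
$$

Summing over $k$ gives $\mathsf W\le Cd$ and $\mathsf M\le Cd(\varepsilon^2+\eta^2)$. Also $\bar\eta\le\sqrt d\,\eta\le\frac15$.

**Log ratios.** Taking the Gaussian expectation in (3) gives $c_0=\frac12|w_0|^2$ plus a term independent of $(s,x)$, where

$$
w_0=\delta_{k-1}^{1/2}\Big[\tfrac12x-(I-\tfrac12\delta_{k-1})\,\delta_{k-1}^{-1}\delta_k\,(\tfrac12x+u_0)\Big].
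$$

The same formula with the candidate parameters defines $w_1$ and gives $c_1$. All matrices are diagonal, and $\delta_{k-1}^{-1}\delta_k\preceq LI$. Hence

$$
|w_i|\le C\bar\delta_{k-1}^{1/2}\langle x\rangle,\qquad|w_1-w_0|\le C\bar\delta_{k-1}^{1/2}(\varepsilon+\eta)\langle x\rangle.
$$

The terms independent of $(s,x)$ are absorbed by the constants $b$ in $\sigma$ and $\mathsf G$. It follows that $\sigma\le R_{\max}+C\mathcal Td$ and $\mathsf G\le Cd(\varepsilon+\eta)$.

Measuring entropy after the transform adds $\mathcal T\sum_j\log(1-\tanh^2x_j^0)$ to the reward of both policies. Its absolute value is at most $\mathcal T|x^0|^2$, so the bound on $\sigma$ keeps its form. Substitution in (4) proves Corollary 3.3. ∎

### A.4 The Matching Examples

**Common environment.** Let $H=\lceil1/(1-\gamma)\rceil\le2/(1-\gamma)$. The state records the time $t$ and the sum $z_t$ of the second coordinates of all earlier executed latents. In (a) and (b), the forward kernels equal the prior. The reward is $\cos(z_{t+1}/\sqrt{t+1})$ for $t<H$ and zero afterwards, so $\mathcal E_t=0$ for $t\ge H$. We use (6) and

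$$
\sum_{t<H}\gamma^t(t+1)=\frac{1-\gamma^H\big(1+H(1-\gamma)\big)}{(1-\gamma)^2}\ge\frac{1-2/e}{(1-\gamma)^2}.\tag{20}
$$

**Case (a).** Number the denoising steps in sampling order. The rollout covariance is $I/W$ in steps $1,\dots,W+1$ and $I/K$ afterwards. The candidate multiplies the first diagonal entry by $1+\eta$ in every step.

Let $\varrho\approx0.6745$ be the median of $|\mathcal N(0,1)|$. Both policies use the current point $x$ as the mean, with two exceptions:

- In steps $1,\dots,W+1$, the first coordinate of the mean is $0$.
- In steps $2,\dots,W+1$, the second coordinate is $x_2+W^{-1/2}\operatorname{sign}(\sqrt W|x_1|-\varrho)$.

The first step contributes $O(W)$ to the drift energy, and each of the next $W$ steps contributes $O(1)$. Also $\||x^0|^2\|_*=O(W)$. Thus $\mathsf W=O(W)$ and $\mathsf D=0$.

The executed second coordinate is $W^{-1/2}$ times a sum of $W$ independent signs, plus an independent centered Gaussian of variance $v\le3.5$. Each sign is determined by the noise of one step. Its mean is $0$ under the rollout kernel. Under the candidate kernel, its mean is

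$$
\beta=2\,\mathbb P\big(\varrho/\sqrt{1+\eta}<|\mathcal N(0,1)|\le\varrho\big)\in[\eta/3,\ \eta].
$$

Fix $t<H$ and put $n=(t+1)W$. If the signs have means $\beta_1,\dots,\beta_n$, the expected reward at time $t$ is

$$
e^{-v/2}\cos^n(n^{-1/2})\,\operatorname{Re}\prod_{j=1}^n\big(1+\mathrm i\beta_j\tan n^{-1/2}\big).
$$

Changing one decision makes at most one $\beta_j$ nonzero, which leaves the real part unchanged. Hence $S=0$.

For the candidate, put $y=\beta\tan n^{-1/2}$. Then $\beta^2/n\le y^2\le1.5\beta^2/n$, and $n\eta^2\le2$ gives $n^2y^2\le3$. In the alternating expansion of $\operatorname{Re}(1+\mathrm iy)^n-1$, each term is at most a quarter of its predecessor in absolute value. Therefore

$$
\operatorname{Re}(1+\mathrm iy)^n-1\le-\tfrac34\tbinom n2y^2\le-\tfrac3{16}n\beta^2.
$$

Also $\cos^n(n^{-1/2})\ge(1-\frac1{2n})^n\ge\frac12$. Hence $\mathcal E_t\le-c\,(t+1)W\eta^2$, and (20) proves (a).

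**Case (b).** Let $e_1,e_2$ be the coordinate vectors. Take

$$q_0=\mathcal N(x,I/K),\qquad q_1=\mathcal N(x+\mu e_2/K,\,I/K).$$

Then $\eta=0$ and $\mathsf D=\mu^2/2$. For $t<H$ we have $\mu^2(t+1)\le2$, so

$$
\phi(1)-\phi(0)=e^{-1}\big(\cos(\mu\sqrt{t+1})-1\big)\le-\frac{5\mu^2(t+1)}{12e}.
$$

The surrogate satisfies

$$
S=\frac{(t+1)K}e\Big(\cos\frac\mu{K\sqrt{t+1}}-1\Big)\ge-\frac{\mu^2}{2eK}.
$$

Since $K\ge3$, we get $\mathcal E_t\le-\mu^2(t+1)/(4e)$, and (20) proves (b).

**Case (c).** Keep the reverse kernels of (b), set $R=0$, and take

$$
\pi_0=\mathcal N(y,I/K),\qquad\pi_1=\mathcal N\big(y-\mu e_2/K+\vartheta(s)e_1/K,\ I/K\big).
$$

Direct computation gives $c_0=0$ and $\sum_kc_1=\vartheta(s)^2/2$. Choose $\vartheta(s_t)^2/2=G_0(1+\sin(z_t/\sqrt t))$ for $1\le t\le H$, and $\vartheta(s_t)^2/2=G_0$ otherwise. Then $\sigma=0$ and $\mathsf G\le G_0$.

The sum $z_t$ has law $\mathcal N(0,2t)$ under the rollout policy and $\mathcal N(\mu t,2t)$ under the candidate. By (6),

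$$
\mathcal E=-\frac{\mathcal TG_0}e\sum_{t=1}^H\gamma^t\sin(\mu\sqrt t).
$$

For $t\le H$ we have $\mu\sqrt t\le\sqrt2$, so $\sin(\mu\sqrt t)\ge\mu\sqrt t/2$. Since $\gamma\ge\frac12$, we also have $\gamma^t\ge\gamma^{2/(1-\gamma)}\ge\frac1{16}$. Finally, $\sum_{t\le H}\sqrt t\ge\frac23H^{3/2}$, which proves (c). ∎
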